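# The Minimax Regret of State Feedback in Unknown Time-Varying Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well an online controller can compete with linear state feedback when the dynamics are unknown and may change arbitrarily in every round. Let the state have dimension at least two, and let the benchmark be a class of gains of dimension $D$. For the class of all bounded gains, $D=d_xd_u$. For smooth convex costs, the minimax regret is $T^{\max\{2/3,\,1-2/D\}}$ up to logarithmic factors. The lower bound covers improper and computationally unbounded learners, so no algorithm has a regret exponent that stays away from one in all dimensions. This answers a question of Minasyan, Gradu, Simchowitz and Hazan.

For quadratic costs the minimax regret is $\widetilde\Theta(T^{2/3})$ in every such dimension. For nonsmooth convex costs the exponent lies between $1-2/D$ and $1-2/(D+10)$. None of our upper bounds depends on the variability of the system. They require only that some unknown gain in the class is stabilizing.

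## 1 Introduction

For an unknown time-invariant linear system, low regret is obtained by estimating a model and optimizing over a convex relaxation of linear feedback [8, 16]. Both steps can fail when the system changes with time, as the linearization of a nonlinear plant does. We consider linear time-varying (LTV) dynamics

$$x_{t+1}=A_tx_t+B_tu_t+w_t \tag{1.1}$$

with costs $c_t(x_t,u_t)$, where $A_t,B_t,w_t$ are never revealed.

Minasyan, Gradu, Simchowitz and Hazan [14] showed that regret against the standard convex policy classes can be linear unless the variability of the system is small. State feedback, $u_t=Kx_t$, is the exception. If every gain in the class is stabilizing, they obtain regret $O(T^{1-1/(2d_xd_u+6)})$ under arbitrary variation. They ask whether the exponent can be made independent of the dimension. Their NP-hardness theorem concerns offline planning, and they note that it excludes neither better relaxations nor inefficient algorithms.

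We settle this question, and we find the optimal exponent for smooth and for quadratic costs.

### 1.1 Contributions

For $d_x\ge2$ and any class of dimension $D$ with at least two gains, we prove the following bounds, up to logarithmic factors.

| Costs | Lower bound | Upper bound |
|---|---|---|
| Convex quadratic | $T^{2/3}$ | $T^{2/3}$ |
| Smooth convex | $T^{\max\{2/3,\,1-2/D\}}$ | $T^{\max\{2/3,\,1-2/D\}}$ |
| General convex | $T^{\max\{2/3,\,1-2/D\}}$ | $T^{1-2/(D+10)}$ |

**A curse of dimensionality.** Average regret $\varepsilon$ requires $\Omega(\varepsilon^{-D/2})$ rounds. This holds even when the costs are convex, the state is observed, and every gain gives a contraction.

**An optimal algorithm.** Our algorithm splits each revealed cost into frequency bands and estimates each band at its own scale. It needs neither convex costs nor linear dynamics. For smooth costs, LTV systems are thus as hard as contracting analytic nonlinear systems.

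**LQR under arbitrary variation.** For quadratic costs the exponent is $2/3$ regardless of dimension. The lower bound holds even for the fixed cost $\|x\|^2+\|u\|^2$ when $d_x\ge3$. For that cost, unknown time-invariant dynamics allow regret $\widetilde O(\sqrt T)$ [16].

**Paper structure.** Section 2 gives the model and the main theorem. Section 3 treats smooth costs, and Section 4 treats the other two cost classes. Section 5 lists what remains open. Full proofs are in the appendices.

### 1.2 Related Work

**Unknown LTV dynamics:** Besides [14], change-point methods give guarantees that degrade with the amount of change [15]. For nonconvex policy classes in unknown nonlinear systems, Lin et al. [12] bound local regret in terms of model prediction errors. We bound global regret and estimate no model. With known time-invariant dynamics, state feedback admits $\sqrt T$ regret; see [18] for recent bounds. Changing unknown transitions are also known to be statistically hard in finite Markov games [17].

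**Switching control:** Li et al. [11] obtain regret $\widetilde O(N^{1/3}T^{2/3})$, plus a term independent of $T$, against $N$ black-box controllers of which some may be destabilizing. We use their stability test. On a grid of gains, a bound of this form gives $T^{1-1/(D+3)}$, or $T^{1-2/(D+6)}$ when the discretization error is of second order.

**Bandits:** Our $T^{2/3}$ lower bound uses the multi-scale random walk of Dekel et al. [6]. Our algorithms draw on tree sampling for movement costs [10], chaining [5], least-squares loss estimates [4], optimistic corrections [1, 3], local polynomials [13], and one-point gradients [7]. Black-box bandits with twice differentiable losses have regret $\widetilde\Theta(T^{1-2/(D+4)})$ even without memory [13]. Our rate is smaller for $D>2$, because the controller sees both the state and the cost function.

**Dual control:** An input affects what the controller learns as well as where the state goes [2]. Our lower bounds use this classical effect to build nonconvex objectives from convex costs.

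## 2 Problem Setting

We follow the protocol of [14]. An oblivious adversary fixes $(A_t,B_t,w_t,c_t)_{t\le T}$, and $x_1=0$. In round $t$ the learner picks any $u_t\in\mathbb R^{d_u}$. It then observes the function $c_t$ and the state $x_{t+1}\in\mathbb R^{d_x}$. Write $z=(x,u)$, and fix known constants $R\ge1$ and $\rho\in[1/2,1)$.

**Assumption 1.** $\|A_t\|,\|B_t\|,\|w_t\|\le R$ for all $t$.

**Assumption 2.** Each $c_t$ is convex, $|c_t(0)|\le1$, and its subgradients at $z$ have norm at most $1+\|z\|$.

Such costs are *smooth* if $\nabla c_t$ is $1$-Lipschitz. Smooth costs are *quadratic* if they are polynomials of degree at most two.

### 2.1 Benchmarks and Policy Classes

Let $\mathcal K\subseteq\{K\in\mathbb R^{d_u\times d_x}:\|K\|\le1\}$. A gain $K$ is *stabilizing* if

$$\|(A_t+B_tK)\cdots(A_s+B_sK)\|\le R\rho^{t-s+1}\qquad\text{for all } s\le t\le T.$$

**Assumption 3.** At least one gain in $\mathcal K$ is stabilizing. The learner does not know which.

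Let $z_t(K)$ be the state and input at time $t$ when $K$ is used from the start. Define

$$\mathrm{Regret}_T=\sum_{t=1}^Tc_t(x_t,u_t)-\inf_{K\in\mathcal K\text{ stabilizing}}\ \sum_{t=1}^Tc_t(z_t(K)).$$

The minimax regret is the infimum over learners of the supremum over instances of $\mathbb E\,\mathrm{Regret}_T$.

**Definition 2.1.** Let $N(s)$ be the least number of Frobenius balls of radius $s$ that cover $\mathcal K$. The class has *dimension* $D$ if $N(s)=\Theta(s^{-D})$ for $s\in(0,1]$.

The unit ball has dimension $d:=d_xd_u$. Structured classes, such as decentralized gains, have smaller dimension. Put $\bar D=\max\{D,6\}$.

**Theorem 2.2 (Main theorem).** *Let $d_x\ge2$, and let $\mathcal K$ have dimension $D$ and at least two elements. Under Assumptions 1–3 the minimax regret is*

1. *$\widetilde\Theta(T^{1-2/\bar D})$ for smooth costs;*
2. *$\widetilde\Theta(T^{2/3})$ for quadratic costs;*
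3. *between $\widetilde\Omega(T^{1-2/\bar D})$ and $\widetilde O(T^{1-2/(D+10)})$ for general convex costs.*

This combines Theorems 3.1, 3.2 and 4.1–4.3. The lower bounds use only *regular* instances, meaning $\|A_t\|,\|B_t\|\le1/4$ and $\|w_t\|\le1$. On these instances every gain in $\mathcal K$ is stabilizing. The hard costs are uniformly bounded below, so after a shift they also satisfy the assumptions of [14].

**Notation.** Norms are Euclidean or operator norms unless marked $F$. The letter $C$ denotes constants depending only on $d_x,d_u,R,\rho,\mathcal K$. Tildes hide such constants and factors $(\log T)^{O(d)}$. We assume throughout that $T$ exceeds a suitable constant.

## 3 Online Control with Smooth Costs

### 3.1 A Lower Bound for Every Class of Gains

**Theorem 3.1.** *Let $d_x,d_u\ge1$. There is a constant $C$ such that, if $s\le1$ and $N(s)\ge CT$, every learner has $\mathbb E\,\mathrm{Regret}_T\ge Ts^2/C$ on some regular instance with smooth convex costs. In particular, a class of dimension $D>0$ forces regret $\Omega(T^{1-2/D})$.*

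*Proof sketch.* The adversary hides a gain $K$. In each episode, random dynamics fold the responses to all $d_x$ coordinate directions into one number. An oscillating cost of amplitude $s^2$ rewards matching the number that $K$ would have produced. The phase of this cost looks uniform unless the learner has guessed all of $K$ to accuracy about $s$.

The difficulty is convexity. Adding a quadratic makes the cost convex, but it also favors small inputs, and this effect dwarfs the reward. We cancel it exactly with rounds in which an input buys information. Without the oscillating term, every bounded gain is then optimal among all causal policies. See Appendices B.1 and B.2.

### 3.2 A Multi-Scale Algorithm

Set $\bar\rho=(1+\rho)/2$, $r=(\bar\rho-\rho)/R^2$ and $s_j=2^{-j}r/(8\sqrt d)$. Let $h=O(\log T)$ be the least integer with $R\bar\rho^h\le T^{-10}$. Identify gains with points of $\mathbb R^d$. The *level-$j$ cubes* are the half-open cells of the grid of side $s_j$. The number of them that meet $\mathcal K$ is $N_j\le C2^{jD}$.

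**Stability test.** Play proceeds in epochs of $H\ge h$ rounds. Each epoch is assigned to a level-$0$ cube and uses only gains within Frobenius distance $s_0$ of that cube. An epoch that starts at $t_0$ is *aborted* as soon as

$$\|x_t\|>R\bar\rho^{\,t-t_0}\|x_{t_0}\|+R^2/(1-\bar\rho)\qquad\text{for some }t\in(t_0,t_0+H].$$

Its cube is then deleted and a new epoch starts. Let $\Lambda$ be the average cost paid in an epoch, with $\Lambda=0$ if the epoch is aborted.

**Frequency bands.** Let $c_t^{[j]}(z)=\mathbb E\,c_t(z+s_j\xi)$ for a standard Gaussian $\xi$. Put $g_{t,0}=c_t^{[0]}$ and $g_{t,j}=c_t^{[j]}-c_t^{[j-1]}$. By smoothness, on bounded sets,

$$|g_{t,j}|\le C4^{-j},\qquad \Big|c_t-\sum_{j\le J}g_{t,j}\Big|\le C4^{-J}. \tag{3.1}$$

**Local regression.** Form $\Theta$ by taking one point of $\mathcal K$ from each cube of level $\lceil\log_2T\rceil$ that meets $\mathcal K$. The algorithm keeps a positive distribution $p$ on the undeleted points of $\Theta$.

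Let $q=\lceil10\log_2T\rceil$ and $m=(q+1)^d$. Consider the functions that agree on each level-$j$ cube with a polynomial of degree at most $q$ in each variable. Let $k_j(\theta,\theta')$ be the kernel of the orthogonal projection onto these functions in $L^2(p)$.

**Algorithm 1 (one epoch).** The parameters are $J$, $n=4^J$ and $H=(2n+1)h$.

1. Take a complete $4$-ary tree of depth $J$. The root draws a level-$0$ cube $Q_\emptyset$ from $p$. Each child of a node holding $Q$ independently draws a cube of the next level from $p(\cdot\mid Q)$.
2. Each leaf draws a gain from $p$ conditioned on its cube. Call these gains $\theta_0,\dots,\theta_{n-1}$, from left to right.
3. Split the epoch into blocks $0,\dots,2n$ of length $h$, and draw $o\in\{0,1\}$ uniformly. Play $\theta_i$ in blocks $2i+o$ and $2i+o+1$. In the one remaining block, play the gain of the adjacent block.
4. Let $Y_{ij}$ be the average of $g_{t,j}(x_t,u_t)$ over block $2i+o+1$. If the epoch is aborted, set all $Y_{ij}=0$.
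5. Form the estimate
$$\hat f(\theta)=\frac1n\sum_{i<n}\sum_{j\le J}k_j(\theta,\theta_i)Y_{ij}+\frac{\mathbf 1\{\theta\in Q_\emptyset\}}{p(Q_\emptyset)}\Big(\Lambda-\frac1n\sum_{i,j}Y_{ij}\Big). \tag{3.2}$$
6. Update $p$ by the exponential weights rule of Lemma A.2, with the variance bound of Lemma A.3.

**Theorem 3.2.** *Let $\mathcal K$ have dimension $D$, and let the costs be smooth but not necessarily convex. Under Assumptions 1 and 3, Algorithm 1 with $J=\lfloor(\log_2T)/\bar D\rfloor$ keeps $\|x_t\|\le C$ and satisfies*

$$\mathbb E\,\mathrm{Regret}_T=\widetilde O(T^{1-2/\bar D}).$$

*Proof sketch.* Consecutive gains are exchangeable, so the first-order cost of a switch cancels in expectation. The tree can therefore afford $4^j$ moves at scale $2^{-j}$. Band $j$ has squared amplitude $16^{-j}$ and about $2^{jD}$ degrees of freedom, and it is sampled at about $4^j$ places. Its variance is about $2^{j(D-6)}$, which explains the transition at $D=6$. See Appendix A.

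**Corollary 3.3 (Nonlinear systems).** *Consider known policies $u=\pi(x,\theta)$, with $\theta$ in a bounded set $\mathcal K\subset\mathbb R^d$ of dimension $D$, and unknown closed loops $x_{t+1}=F_t(x_t,\theta)$. Suppose $F_t(\mathcal X\times\mathcal K)\subseteq\mathcal X$ for a compact convex set $\mathcal X\ni x_1$. Suppose also that on a complex neighborhood of $\mathcal X\times\mathcal K$ of fixed radius, $\pi$ and all $F_t$ are holomorphic, real at real points, uniformly bounded, and $\|\partial_xF_t\|\le\rho$. If these bounds are known, expected regret $\widetilde O(T^{1-2/\bar D})$ against the best $\theta\in\mathcal K$ is attainable for smooth costs.*

## 4 Online Control with Quadratic and General Convex Costs

The rate $T^{2/3}$ is already forced by two gains and quadratic costs.

**Theorem 4.1.** *Let $d_x\ge2$ and $|\mathcal K|\ge2$. Every learner has $\mathbb E\,\mathrm{Regret}_T=\Omega(T^{2/3}/\log T)$ on some regular instance with quadratic costs. If $d_x\ge3$ and $\mathcal K$ is the unit ball, one may take $c_t(z)=\|z\|^2/2$ for all $t$.*

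Quadratic costs need no frequency bands, and this removes $D$ from the exponent.

**Theorem 4.2.** *For quadratic costs, run Algorithm 1 with $J=\lfloor(\log_2T)/6\rfloor$ and $g_{t,0}=c_t$, keeping only the terms $j=0$ in (3.2). Under Assumptions 1 and 3, $\mathbb E\,\mathrm{Regret}_T=\widetilde O(T^{2/3})$ for every class $\mathcal K$.*

For nonsmooth convex costs, the loss of a gain is convex up to error $O(s^2)$ on a cube of side $s$. Running gradient descent in each cube gives the next bound.

**Theorem 4.3.** *Under Assumptions 1–3, if $\mathcal K$ has dimension $D$, some learner has $\mathbb E\,\mathrm{Regret}_T=\widetilde O(T^{1-2/(D+10)})$.*

For the costs of [14], the horizon needed for average regret $\varepsilon$ thus lies between $\varepsilon^{-D/2}$ and $\varepsilon^{-D/2-5}$, up to constants and logarithms.

## 5 Discussion and Future Work

The exponent is now known for smooth and for quadratic costs when $d_x\ge2$. For nonsmooth convex costs we have not closed the gap in Theorem 2.2.

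Our results concern the growth in $T$ at fixed dimension. The hidden factors are at least exponential in $d$, and Algorithm 1 stores $O(T^d)$ weights. The best joint dependence on $d$ and $T$ for LQR remains open, as does the case of an adaptive adversary.

## A Regret Upper Bounds

Fix a stabilizing comparator $K^\star\in\mathcal K$, and let $Q^\star$ be its level-$0$ cube. Let $\mathcal U$ be the complex Frobenius ball of radius $r$ about $K^\star$, and let $\mathcal U'$ be the ball of half that radius. The polydisc of radius $s_0$ about any point of $Q^\star$ lies in $\mathcal U'$.

### A.1 Stability

Let $z_t(K,K';\tau)$ be the state and input at time $t$ when $K$ is used before round $\tau$ and $K'$ from round $\tau$ on.

**Lemma A.1.**

1. *For any sequence of gains in $\mathcal U$, a product of $k$ consecutive closed-loop matrices has norm at most $R\bar\rho^k$.*
2. *The map $z_t(\cdot,\cdot;\tau)$ is holomorphic. It and its first two derivatives are bounded by $C$ on $\mathcal U'\times\mathcal U'$.*
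3. *Suppose two trajectories have states bounded by $C$ at time $t-h$ and use the same gains from $\mathcal U$ in rounds $t-h,\dots,t$. Then they differ by $O(T^{-10})$ at time $t$.*

*Proof.* Write each factor as $(A_t+B_tK^\star)+B_t(K_t-K^\star)$ and expand. A term with $j$ perturbations has norm at most $R^{j+1}(Rr)^j\rho^{k-j}$. These bounds sum to $R(\rho+R^2r)^k=R\bar\rho^k$. This proves 1 and 3. The map in 2 is a polynomial, and by 1 it is bounded on $\mathcal U\times\mathcal U$. Cauchy's estimates bound its derivatives. ∎

An epoch assigned to $Q^\star$ is therefore never aborted. A completed epoch takes a state of norm $a$ to one of norm at most $a/2+C$. Within any epoch, including the step that causes an abort, the norm is at most $C(a+1)$. There are at most $N_0\le C$ aborts. Hence all states, inputs and costs are bounded by a known constant.

Let $M=\lfloor T/H\rfloor$. Let $f_e(K)$ be the average of $c_t(z_t(K))$ over the $H$ rounds planned for epoch $e$. This function is determined when the epoch starts. Write $\mathbb E_e$ for expectation given the history at that time. At most $CH$ rounds lie outside the completed epochs among the first $M$, so

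$$\sum_{t\le T}\big(c_t(x_t,u_t)-c_t(z_t(K^\star))\big)\le H\sum_{e\le M}\big(\Lambda_e-f_e(K^\star)\big)+CH. \tag{A.1}$$

### A.2 Exponential Weights with Signed Estimates

**Lemma A.2.** *Let $\Theta$ be finite, and suppose $\theta^\star\in\Theta$ is never deleted. Suppose $\mathbb E_e\hat f_e(\theta)^2\le v_e(\theta)$, where $v_e$ is known at the start of epoch $e$ and $\langle p_e,v_e\rangle\le V$. Put $\eta=(MV)^{-1/2}$ and*

$$\ell_e=\mathrm{clip}_{[-1/\eta,\,1/\eta]}(\hat f_e)-\min\{\eta v_e,\,2/\eta\}.$$

*Let $p_e\propto\exp(-\eta\sum_{e'<e}\ell_{e'})$ on the undeleted points. Then*

$$\mathbb E\sum_{e\le M}\big(\langle p_e,\hat f_e\rangle-\ell_e(\theta^\star)\big)\le(14+\log|\Theta|)\sqrt{MV}.$$

*If $v_e(\theta)\le2MV$, then $\mathbb E_e\ell_e(\theta)\le\mathbb E_e\hat f_e(\theta)$. Otherwise $\ell_e(\theta)\le-\sqrt{MV}$.*

*Proof.* Clipping changes the mean by at most $\eta v_e$. Together with the definition of $\ell_e$, this gives the last two claims and $\mathbb E_e(\hat f_e-\ell_e)\le2\eta v_e$. Also $|\eta\ell_e|\le3$ and $\mathbb E_e\ell_e^2\le6v_e$.

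We have $\exp(-a)\le1-a+2a^2$ for $a\ge-3$, and deletions only lower the total weight. Comparing the total weight with the weight of $\theta^\star$ gives

$$\sum_e\big(\langle p_e,\ell_e\rangle-\ell_e(\theta^\star)\big)\le\frac{\log|\Theta|}\eta+2\eta\sum_e\langle p_e,\ell_e^2\rangle.$$

Take expectations. ∎

### A.3 Variance and Bias of the Estimator

We fix an epoch and drop its index. The kernel $k_j(\theta,\theta')$ vanishes unless both points lie in the same level-$j$ cube. Since it is a projection kernel, for each such cube $Q$,

$$\sum_{\theta}p(\theta)k_j(\theta,\theta')=1,\qquad\sum_{\theta'}p(\theta')k_j(\theta,\theta')^2=k_j(\theta,\theta),\qquad\sum_{\theta\in Q}p(\theta)k_j(\theta,\theta)\le m.$$

The first identity gives $\langle p,\hat f\rangle=\Lambda$ for every outcome. We therefore need to control the bias only at the comparator.

Put $a_j(\theta)=n^{-1}\sum_i|k_j(\theta,\theta_i)|$. By (3.1) and the state bound,

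$$|\hat f(\theta)|\le F(\theta):=C\Big(\sum_{j\le J}4^{-j}a_j(\theta)+\frac{\mathbf 1\{\theta\in Q_\emptyset\}}{p(Q_\emptyset)}\Big)$$

for a known $C\ge1$. Set $v(\theta)=\mathbb E F(\theta)^2$. This depends only on $p$.

**Lemma A.3 (Variance).** $\langle p,v\rangle\le V:=Cm(J+1)^2\max\{1,2^{J(D-6)}\}$.

*Proof.* Let $Q_l(\theta)$ be the level-$l$ cube of $\theta$. Expand $a_j(\theta)^2$ over ordered pairs of leaves.

At most a fraction $4^{-l}$ of the pairs have their last common ancestor at depth $l<j$. Given that ancestor's cube $Q$, the two gains are independent with law $p(\cdot\mid Q)$. By Cauchy–Schwarz, such a pair contributes in expectation

$$\frac{\big(\sum_{\theta'}p(\theta')|k_j(\theta,\theta')|\big)^2}{p(Q_l(\theta))}\le\frac{p(Q_j(\theta))}{p(Q_l(\theta))}\,k_j(\theta,\theta).$$

The $p$-average of the right side is at most $mN_l$.

The remaining pairs form a fraction $4^{-j}$. Each contributes at most $k_j(\theta,\theta)$, whose $p$-average is at most $mN_j$. Thus $\langle p,\mathbb Ea_j^2\rangle\le m\sum_{l\le j}4^{-l}N_l$.

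The square of the last term in $F$ averages to at most $N_0$. Hence

$$\langle p,v\rangle\le Cm(J+1)\sum_{j\le J}16^{-j}\sum_{l\le j}4^{-l}N_l\le Cm(J+1)\sum_{l\le J}2^{l(D-6)}.\qquad∎$$

Let $\theta^\star\in\Theta$ be the point chosen from the finest cube that contains $K^\star$. Then $\theta^\star\in Q^\star$ and $\|\theta^\star-K^\star\|_F\le C/T$.

**Lemma A.4 (Bias).** $\mathbb E\,\ell(\theta^\star)\le f(K^\star)+C(J+1)/n$.

*Proof.* If $v(\theta^\star)>2MV$, then $\ell(\theta^\star)\le-\sqrt{MV}\le f(K^\star)$ for large $T$. Otherwise $v(\theta^\star)\le T^4$, and by Lemma A.2 it suffices to bound $\mathbb E\hat f(\theta^\star)$. Both terms of (3.2) vanish at $\theta^\star$ unless $Q_\emptyset=Q^\star$. In that case there is no abort and Lemma A.1 applies.

*The first term.* The Gaussian convolution $c_t^{[j]}$ is entire, and for real $a,b$,

$$|c_t^{[j]}(a+\mathrm ib)|\le \exp\big(\|b\|^2/(2s_j^2)\big)\,\mathbb E|c_t(a+s_j\xi)|.$$

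Consider the polydisc of radius $s_j$ about the center of $Q_j(\theta^\star)$. On it, $z_t(K)$ is bounded and has imaginary part $O(s_j)$. So $K\mapsto g_{t,j}(z_t(K))$ is holomorphic and bounded by $C$ there. The cube has half this radius. Hence the Taylor polynomial of degree $q$ in each variable approximates this function on the cube within $C2^{-q}\le CT^{-10}$.

By Lemma A.1(3), $Y_{ij}$ is within $CT^{-10}$ of the block average of $g_{t,j}(z_t(\theta_i))$. The gain $\theta_i$ has law $p$ and is independent of $o$, and $k_j$ reproduces polynomials. Therefore $\mathbb E[k_j(\theta^\star,\theta_i)Y_{ij}\mid o]$ equals the block average of $g_{t,j}(z_t(\theta^\star))$ up to $CT^{-10}(1+\mathbb Ea_j(\theta^\star))$.

These errors sum over $j$ to at most $C/T$, because $\sum_j\mathbb Ea_j(\theta^\star)\le n\sqrt{v(\theta^\star)}$. Each block other than block $0$ is measured with probability $1/2$. By (3.1), the first term has mean $f(K^\star)+O(1/n)$.

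*The second term.* Its mean is $\mathbb E[\Lambda-n^{-1}\sum_{i,j}Y_{ij}\mid Q_\emptyset=Q^\star]$. Condition on this event, and let $\bar f$ be the mean of $f$ under $p(\cdot\mid Q^\star)$. By (3.1) and Lemma A.1(3), $n^{-1}\sum_{i,j}Y_{ij}$ has mean $\bar f+O(1/n)$.

To bound $\Lambda$, fix $o$ and a round $t$ outside block $0$. Rounds $t-h,\dots,t$ contain at most one switch. If they contain none, the cost is $c_t(z_t(\theta_i))+O(T^{-10})$ for the gain $\theta_i$ in use. If there is a switch at $\tau$ from $\theta=\theta_i$ to $\theta'=\theta_{i+1}$, the cost is $\Psi(\theta,\theta')+O(T^{-10})$, where $\Psi=c_t(z_t(\cdot,\cdot;\tau))$.

The gradient of $\Psi$ is $C$-Lipschitz on $Q^\star\times Q^\star$. Expanding about the common midpoint gives

$$\Psi(\theta,\theta')+\Psi(\theta',\theta)\le\Psi(\theta,\theta)+\Psi(\theta',\theta')+C\|\theta-\theta'\|_F^2.$$

The pair $(\theta_i,\theta_{i+1})$ is exchangeable. So a switch adds at most $C\,\mathbb E\|\theta_i-\theta_{i+1}\|_F^2$ to the expected cost of each of $h$ rounds.

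Exactly $3\cdot4^l$ consecutive pairs have their last common ancestor at depth $l$. Each has squared distance at most $ds_l^2\le C4^{-l}$. Hence $\Lambda$ has mean at most $\bar f+C(J+1)/n$. ∎

### A.4 Proofs of Theorems 3.2 and 4.2 and Corollary 3.3

Combine (A.1), the identity $\langle p_e,\hat f_e\rangle=\Lambda_e$, and Lemmas A.2–A.4. This gives

$$\mathbb E\,\mathrm{Regret}_T=\widetilde O\big(\sqrt{TnV}+T/n+n\big). \tag{A.2}$$

For Theorem 3.2, $n=\Theta(T^{2/\bar D})$ and $V=\widetilde O(T^{1-6/\bar D})$. All three terms are then $\widetilde O(T^{1-2/\bar D})$. ∎

For Theorem 4.2, $c_t(z_t(K))$ is itself holomorphic and bounded on $\mathcal U'$. Lemma A.4 therefore holds with the single band $g_{t,0}=c_t$. With only $j=0$ in $F$, the proof of Lemma A.3 gives $V=Cm$. Since $n=\Theta(T^{1/3})$, (A.2) is $\widetilde O(T^{2/3})$. ∎

For Corollary 3.3, omit the stability test, since the played states stay in $\mathcal X$. Cauchy's estimates bound $\partial_\theta F_t$ on a smaller neighborhood. Take a trajectory that starts in $\mathcal X$ and uses complex parameters within $r$ of the comparator. By contraction and induction, it stays within $Cr$ of the comparator's trajectory from the same point, provided $r$ is a small enough constant. Parts 2 and 3 of Lemma A.1 follow for this $r$. The proof of Theorem 3.2 uses nothing else about the dynamics. ∎

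### A.5 Proof of Theorem 4.3

Let $\varepsilon=T^{-2/(D+10)}$, $H=\lceil h/\varepsilon\rceil$ and $\delta=s_0\varepsilon$. Choose $J$ with $4^{-J}\le\varepsilon<4^{1-J}$. Now let $\Theta$ be the set of level-$J$ cubes that meet $\mathcal K$, so $N:=|\Theta|\le C\varepsilon^{-D/2}$. Each cube $Q$ stores a point $a_Q$ in its closure.

In each epoch, draw $Q$ from $\tilde p=(1-\varepsilon)p+\varepsilon\cdot\mathrm{uniform}$ on the undeleted cubes. Draw $U$ uniformly from the unit sphere of $\mathbb R^d$, and play $a_Q+\delta U$ under the stability test. Redefine $\Lambda_e$ and $f_e$ as averages over the last $H-h$ rounds. This changes (A.1) by $O(T\varepsilon)$.

Set $\hat f_e(Q')=\Lambda_e\mathbf 1\{Q'=Q\}/\tilde p(Q')$. Update $p$ by Lemma A.2 with $v_e\equiv V=CN/\varepsilon$. Update each $a_{Q'}$ by a projected gradient step with gradient $(d/\delta)\hat f_e(Q')U$ and step size $\varepsilon^2/\sqrt{MN}$.

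Let $a_e$ be the point stored in the cube of $K^\star$. We have $\mathbb E_e\Lambda_e\le\mathbb E_e\langle p_e,\hat f_e\rangle+C\varepsilon$. Lemmas A.1 and A.2 then give

$$\mathbb E\sum_e\big(\Lambda_e-f_e(a_e)\big)\le\widetilde O\big(\sqrt{MN/\varepsilon}\big)+CM\varepsilon.$$

Each $c_t$ is convex with locally bounded subgradients, and $z_t$ has bounded second derivatives. Hence $f_e(K)+C\|K\|_F^2$ is convex on the real part of $\mathcal U'$. Let $\bar f_e$ be the average of $f_e$ over balls of radius $\delta$. It inherits this property, and it is within $C\varepsilon$ of $f_e$. The cube has diameter $O(\sqrt\varepsilon)$, so

$$f_e(a_e)-f_e(K^\star)\le\langle\nabla\bar f_e(a_e),a_e-K^\star\rangle+C\varepsilon.$$

The divergence theorem gives $\nabla\bar f_e(a)=(d/\delta)\,\mathbb E[f_e(a+\delta U)U]$, as in [7]. The gradient estimate for this cube therefore has bias $O(T^{-9})$ and second moment at most $CN/\varepsilon^3$.

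Projected gradient descent with step $\gamma$ and gradients $G_e$ has linearized regret at most $\mathrm{diam}^2/(2\gamma)+\gamma\sum_e\|G_e\|^2/2$ [9]. Thus

$$\mathbb E\sum_e\big(f_e(a_e)-f_e(K^\star)\big)\le C\sqrt{MN}/\varepsilon+CM\varepsilon.$$

By (A.1), the expected regret is $\widetilde O(\sqrt{TN/\varepsilon^3}+T\varepsilon)=\widetilde O(T\varepsilon)$. ∎

## B Lower Bounds

Both constructions draw a random instance before play begins. A bound on the average regret thus holds for some fixed instance. We multiply the costs by a small constant at the end to meet the normalization of Section 2. Transcripts include the learner's random seed. Notation is local to this appendix.

### B.1 Concave Values from Convex Costs

For a product $\mathcal B$ of two closed balls, let $5\mathcal B$ be its dilation about its center.

**Lemma B.1.** *Suppose $F$ is smooth and convex on $5\mathcal B$, and $F(z)\le C(1+\|z\|^2)$ wherever $F$ is defined. Then there is a convex $\psi$ on the whole space with $\psi\ge F$, and with $\psi=F$ on $\mathcal B$. It is bounded below and has a Lipschitz gradient. The bounds depend only on $\mathcal B$, $C$ and the $C^2$ norm of $F$ on $5\mathcal B$.*

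*Proof.* Choose a Euclidean distance $|z|$ from the center such that $\mathcal B\subseteq\{|z|\le1\}$ and $\{|z|\le3\}\subset5\mathcal B$. Let $\chi$ be a smooth cutoff that equals $1$ for $|z|\le2$ and $0$ for $|z|\ge3$. Put

$$\psi=\chi F+(1-\chi)C(1+\|z\|^2)+C'(|z|-1)_+^2.$$

This is convex on $|z|\le2$. Elsewhere the first two terms have bounded Hessian and the last is uniformly strongly convex. Take $C'$ large. ∎

Let $\kappa>0$ be small, and set $\mathcal B=\{(Y,u):|Y-1|\le2\kappa,\ \|u\|\le2\}$. Let $g$ be uniform on the unit sphere of $\mathbb R^{d_u}$, and let $\omega$ be independent and uniform on $[-3/4,3/4]$. Given $(Y,u)$, define

$$\sigma=(Y-1)/\kappa+\langle g,u\rangle,\qquad y=\omega+\kappa^2\sigma. \tag{B.1}$$

A controller sees $y$ and replies with $v\in\mathbb R^{d_u}$. The next lemma makes the value of this exchange strictly concave in $u$, while the best reply is linear feedback with the same gain $u/Y$.

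**Lemma B.2.** *For a small enough constant $\kappa$, there are convex functions $G_{g,\omega}(y,v)$ with the following properties. They are uniformly bounded below and have uniformly Lipschitz gradients. The function*

$$W(Y,u)=-\inf_{v(\cdot)}\mathbb E\,G_{g,\omega}(y,v(y))$$

*is bounded above. On $5\mathcal B$ it is smooth, $\nabla_u^2W\succ0$, and the infimum is attained by $v(y)=yu/Y$.*

*Proof.* In this proof, $O(\cdot)$ is uniform in $\kappa$. Put

$$L(\sigma)=\kappa^{-1}\log(1+\kappa\sigma),\qquad\Gamma(k)=\mathbb E\int_0^{\langle g,k\rangle}L(t)\,dt.$$

On bounded sets, $L(\sigma)=\sigma+O(\kappa)$ and $\Gamma(k)=\|k\|^2/(2d_u)+O(\kappa)$, both in $C^3$.

Fix a nonzero smooth even function $\vartheta$ supported in $1/4\le|y|\le1/2$. Let $\phi=\vartheta^2$ and $\Phi(y)=\int_{-\infty}^yt\phi(t)\,dt$. Both $\phi$ and $\Phi$ vanish for $|y|\ge1/2$.

For fixed $(g,\omega)$, use the affine coordinate $\sigma=(y-\omega)/\kappa^2$. For $|\sigma|,\|v\|\le100$ define

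$$G=\phi(y)\big[y^2\Gamma(v/y)-y\langle g,v\rangle L(\sigma)\big]+\kappa^{-2}\Phi(y)\langle g,v\rangle+C_0\kappa\sigma^2.$$

Using $\partial y/\partial\sigma=\kappa^2$, $\Phi'=y\phi$ and $\phi'=2\vartheta\vartheta'$, we find

$$\nabla_v^2G\succeq\frac{\vartheta^2}{2d_u}I,\qquad\partial_\sigma^2G=2C_0\kappa+O(\kappa),$$

$$\partial_\sigma\nabla_vG=y\phi\,(1-L')\,g+O(\kappa^2|\vartheta|)=O(\kappa|\vartheta|).$$

The implied constants do not involve $C_0$. Choose $C_0$ so that $\partial_\sigma^2G\ge\kappa$, and then choose $\kappa$ small. The Hessian is then positive semidefinite. Use Lemma B.1 to extend $G$ from $\{|\sigma|,\|v\|\le20\}$ to a global convex function. Since $G$ is bounded below, $W$ is bounded above.

Now let $(Y,u)\in5\mathcal B$ and $k=u/Y$. Then $|\sigma|\le20$ and $\kappa^2|\sigma|\le1/4$. On $|y|\le1/2$, the variable $y$ therefore has density $2/3$, and $g$ is still uniform given $y$. Moreover,

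$$L(\sigma)=\kappa^{-1}\log Y+L(\langle g,k\rangle),\qquad\text{so}\qquad\mathbb E[gL(\sigma)]=\nabla\Gamma(k).$$

For all $y$ and all $\|v\|\le20$ it follows that

$$\mathbb E[G\mid y]=\phi(y)\big[y^2\Gamma(v/y)-y\langle\nabla\Gamma(k),v\rangle\big]+C_0\kappa\,\mathbb E[\sigma^2\mid y].$$

The gradient in $v$ vanishes at $v=yk$, and $\|yk\|<20$. By convexity this point is a global minimum. With $b=\frac23\int y^2\phi>0$, we get

$$W=b\big(\langle k,\nabla\Gamma(k)\rangle-\Gamma(k)\big)-C_0\kappa\,\mathbb E\sigma^2,\qquad\nabla_u^2W=\frac b{d_u}I+O(\kappa)\succ0.\qquad∎$$

### B.2 Proof of Theorem 3.1

Fix $\kappa\le1/8$ as in Lemma B.2, and let $\lambda=1/s$. Let $K\in\mathcal K$ be a hidden gain with columns $k_i$. Write $e_i$ for the coordinate vectors, with $e_{d_x+1}=e_1$.

**The instance.** Round $1$ moves the state to $e_1$. Then come $M=\lfloor(T-1)/(d_x+1)\rfloor$ independent episodes of $d_x+1$ rounds each. Rounds outside the episodes cost nothing.

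At stage $i\le d_x$ of an episode the state is $Y_{i-1}e_i$, with $Y_0=1$. The learner plays $u_i$ and pays $\psi_i(Y_{i-1},u_i)$, where $\psi_i$ is chosen below. A fair coin, revealed after $u_i$ is played, selects the transition.

- *Tails.* The next state is $ye_i$, with $y$ given by (B.1) at $(Y_{i-1},u_i)$. The next input $v$ costs $\mu_iG_{g,\omega}(y,v)$. Any later rounds of the episode have zero state and zero cost.
- *Heads.* The next state is $Y_ie_{i+1}$, where
$$Y_i=1+\kappa\big(Y_{i-1}-1+\langle b_i,u_i\rangle+\nu_i\big).$$
Here $\zeta_i=(b_i,\nu_i)$ is drawn from a fixed smooth density $f$ supported in the ball of radius $1/2$.

The last round of every episode has $A=B=0$ and $w=e_1$. All transitions are linear in the state and input, and the instance is regular. Under any gain of norm at most one, induction gives $(Y_{i-1},u_i)\in\mathcal B$.

If all coins are heads, the last round is a *test*, with cost

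$$Y_{d_x}^2-2\lambda^{-2}\cos(\lambda Y_{d_x}-Z).$$

Its second derivative lies in $[0,4]$. Let $Y_i^*$ and $u_i^*$ be the values produced by $K$. The phase $Z\in[0,2\pi)$ is drawn with density $(1+\cos(Z-\lambda Y^*_{d_x}))/(2\pi)$. Nothing else depends on $K$.

**All gains are optimal without the cosine.** Let $S(Y,u)$ be the mean of $Y_i^2$ on heads. It is a nonnegative quadratic polynomial. Put $\alpha_{d_x+1}=1$. For $i=d_x,\dots,1$, consider

$$F_i=\alpha_iY^2+\tfrac12\mu_iW-\tfrac12\alpha_{i+1}S.$$

Choose $\mu_i>0$ so large that $\nabla_u^2F_i\succ0$ on $5\mathcal B$. Then choose $\alpha_i>0$ so large that $F_i$ is convex there. Let $\psi_i$ be the majorant of $F_i$ given by Lemma B.1. For every $(Y,u)$ and every reply rule,

$$\psi_i(Y,u)+\tfrac12\mu_i\,\mathbb EG+\tfrac12\alpha_{i+1}S(Y,u)\ge\alpha_iY^2.$$

Equality holds for every gain of norm at most one, since such a gain stays in $\mathcal B$ and replies with $yu/Y$.

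By backward induction, the expected cost of an episode without the cosine is at least $\alpha_1$ for every learner, and exactly $\alpha_1$ for $K$. With the cosine, $K$ pays $\alpha_1-2^{-d_x}\lambda^{-2}$, because $\mathbb E\cos(\lambda Y^*_{d_x}-Z)=1/2$.

Let $P_K$ be the law of the transcript. Let $P_0$ be its law when all phases are independent and uniform. Under $P_0$ the learner's cosine term has mean zero. So under $P_K$ the learner pays at least $\alpha_1-4\lambda^{-2}\,\mathrm{TV}(P_K,P_0)$ per episode. It remains to find $K$ with

$$\mathrm{TV}(P_K,P_0)\le2^{-d_x-3}. \tag{B.2}$$

The expected regret is then at least $2^{-d_x-1}Ms^2$.

**The phases reveal little.** Condition on the transcript just before a phase is revealed. Let $\varphi(K)$ be the conditional mean of $\exp(\mathrm i\lambda Y^*_{d_x})$. The conditional law of $Z$ is within total variation $|\varphi(K)|$ of uniform. Coupling the two transcripts until they first differ gives

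$$\mathrm{TV}(P_K,P_0)\le\mathbb E_0\sum_{\text{tests}}|\varphi(K)|. \tag{B.3}$$

Given the transcript, the vectors $\zeta_i$ of the current episode are independent. Each has density proportional to $f$ on a hyperplane $\mathcal H_i$ normal to $(u_i,1)$. Define

$$I_i=\frac{\int_{\mathcal H_i}(f+\|\nabla^{d+1}f\|)}{\int_{\mathcal H_i}f}.$$

This does not depend on $K$. The denominator is the density of the offset of $\mathcal H_i$, so $I_i$ has mean at most $C$ given the past and $u_i$.

Let $\Delta=\Delta(K)=\max_i\|u_i-Y_{i-1}k_i\|$, which is determined by the transcript. The recursion gives

$$|Y_i-Y_i^*|\le\kappa\big(\tfrac32|Y_{i-1}-Y^*_{i-1}|+\tfrac12\Delta\big).$$

Hence $|Y_i-Y_i^*|\le\Delta/4$ for all $i$. At an index $i$ attaining the maximum, $\|u_i-u_i^*\|\ge3\Delta/4$.

Fix this $i$, and condition also on all $\zeta_j$ with $j\ne i$. Then $Y^*_{d_x}$ is affine in $\zeta_i$, with gradient

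$$\gamma\,(u_i^*,1),\qquad\gamma=\kappa\prod_{j>i}\kappa(1+\langle b_j,k_j\rangle)\ge(\kappa/2)^{d_x}.$$

Take a unit vector $a$ along $u_i^*-u_i$. The vector $(a,-\langle a,u_i\rangle)$ is parallel to $\mathcal H_i$. Since $\|u_i^*\|\le2$, the slope of $Y^*_{d_x}$ in that direction is at least

$$\frac{\gamma\|u_i-u_i^*\|}{\sqrt{1+\|u_i\|^2}}\ge\frac{\min\{\Delta,1\}}C.$$

Integrating by parts $d+1$ times in that direction, and using $|\varphi|\le1$, gives

$$|\varphi(K)|\le C\Big(\sum_iI_i\Big)\big(1+\lambda\min\{\Delta(K),1\}\big)^{-d-1}. \tag{B.4}$$

**Choice of the hidden gain.** Let $\mathcal P$ be a maximal $s$-separated subset of $\mathcal K$. Then $N(s)\le|\mathcal P|\le C\lambda^d$.

If some $Y_{i-1}<1/2$, then $\Delta(K)\ge1$ for all $K$, since $Y_{i-1}^*\ge3/4$. Otherwise $\Delta(K)\ge\|K-U\|_F/(2\sqrt{d_x})$, where $U$ has columns $u_i/Y_{i-1}$. A ball of radius $2^js$ contains at most $C2^{jd}$ points of $\mathcal P$. In both cases, the last factor of (B.4) sums over $\mathcal P$ to at most $C$.

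By (B.3), $\sum_{K\in\mathcal P}\mathrm{TV}(P_K,P_0)\le CM$. If $N(s)/T$ exceeds a large enough constant, some $K\in\mathcal P$ satisfies (B.2). ∎

### B.3 Proof of Theorem 4.1

**A scalar input.** Take distinct $K_+,K_-\in\mathcal K$, with mean $\bar K$. Choose unit vectors $q,e_1$ and $\gamma\in(0,1]$ such that $q^\top(K_+-K_-)/2=\gamma e_1^\top$. Choose a unit vector $e_0\perp e_1$.

The scalar $\tilde u=\gamma^{-1}q^\top(u-\bar Kx)$ equals $\pm\langle e_1,x\rangle$ under $K_\pm$. We describe the system in terms of $\tilde u$. Let $\beta=\gamma/16$. The state and input matrices below have norm at most $2\beta$, so the instance is regular in the original variables.

**The instance.** Let $M=\lfloor(T-2)/4\rfloor$, $L=\lfloor\log_2M\rfloor+1$ and $\varepsilon=M^{-1/3}/L$. Let $\chi\in\{\pm1\}$ be hidden.

We use the walk of [6], with bounded increments. Let $\pi(e)$ be $e$ minus the largest power of two dividing $e$. Set $\xi_0=0$ and $\xi_e=\xi_{\pi(e)}+\eta_e$. The $\eta_e$ are independent, with density $4L\cos^2(2\pi L\eta)$ on $|\eta|\le1/(4L)$.

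Binary expansions give three facts:

- Each $\xi_e$ is a sum of at most $L$ increments, so $|\xi_e|\le1/4$.
- Each index lies in at most $L$ of the intervals $(\pi(e),e]$.
- Each index equals $\pi(e)$ for at most $L$ values of $e$.

Let $(g_e,\omega_e)$ be independent and uniform on the unit circle. The constants $\alpha,a_*\in(0,1)$ are fixed below. After one initial round, episode $e\le M$ runs as follows, with $a_0=0$.

| Round | Coordinate $e_0$ | Coordinate $e_1$ | Input $\tilde u$ | Cost besides $\Vert x\Vert^2$ |
|---|---|---|---|---|
| 1 | $\beta^4a_{e-1}$ | $a_*$ | $a_e$ | $a_e^2$ |
| 2 | $\beta a_e$ | $\beta^5(a_e-a_{e-1})$ | no effect | $0$ |
| 3 | $\beta^2a_e$ | $Z_e=\frac12+\xi_e+\chi\varepsilon a_e$ | no effect | $0$ |
| 4 | $\beta^3a_e$ | $y_e=\beta^3(g_ea_e+\alpha\omega_e)$ | $v_e$ | $v_e^2+\beta^2(v_e-g_e)^2$ |

Rounds after the last episode have zero dynamics and cost $\|x\|^2$.

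**Two optimal inputs.** Fix $a_e=a$. By symmetry, $\mathbb E[g_e\mid y_e]=ay_e/(\beta^3(a^2+\alpha^2))$. The best reply is therefore

$$v_e=\frac{a}{\beta(1+\beta^2)(a^2+\alpha^2)}\,y_e. \tag{B.5}$$

Charge the term $\beta^8a_e^2$ to episode $e$, and set aside $Z_e^2$ and $\beta^{10}(a_e-a_{e-1})^2$. With the best reply, the remaining expected cost is a constant plus

$$C_1a^2-\frac{C_2a^2}{a^2+\alpha^2},\qquad C_1=1+\beta^2+\beta^4+\tfrac32\beta^6+\beta^8,\quad C_2=\frac{\beta^4}{2(1+\beta^2)}.$$

For $0<\alpha<\sqrt{C_2/C_1}$, put $a_*^2=\alpha\sqrt{C_2/C_1}-\alpha^2$. The expression above then equals $C_1(a^2-a_*^2)^2/(a^2+\alpha^2)$ up to a constant.

As $\alpha$ ranges over this interval, the slope in (B.5) at $a=a_*$ takes every positive value. Fix $\alpha$ so that the slope is one. Then $K_\pm$ plays $a_e=\pm a_*$ and gives the best reply.

Let $\delta_e=\big||a_e|-a_*\big|$. The expected regret against $K_{-\chi}$ is at least

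$$\mathbb E\sum_e\Big[\frac{\delta_e^2+(a_e-a_{e-1})^2}C+(1+2\xi_e)\,\varepsilon\,(\chi a_e+a_*)\Big]-C(1+\varepsilon^2M).$$

The last summand is at least $\varepsilon a_*/2$ if $\chi a_e\ge0$, and at least $-\frac32\varepsilon\delta_e$ otherwise. Define

$$S=\sum_e\big(\delta_e^2+(a_e-a_{e-1})^2\big),\qquad n_\chi=\#\{e:\chi a_e\ge0\}.$$

Young's inequality absorbs the negative terms and gives

$$\mathbb E_\chi\mathrm{Regret}_T\ge\mathbb E_\chi[S+\varepsilon n_\chi]/C-C(1+\varepsilon^2M). \tag{B.6}$$

**Information requires movement.** Let $I=\sum_e(a_e-a_{\pi(e)})^2$. Round each $a_e$ to a nearest $\bar a_e\in\{\pm a_*\}$, and put $\bar a_0=\delta_0=0$. Each change of $\bar a_e$ forces $\delta_e+\delta_{e-1}+|a_e-a_{e-1}|\ge a_*$. So there are at most $CS$ changes. Also,

$$(a_e-a_{\pi(e)})^2\le3\delta_e^2+3\delta_{\pi(e)}^2+12a_*^2\,\mathbf 1\{\bar a_e\ne\bar a_{\pi(e)}\}.$$

The last two facts about $\pi$ now give $I\le CLS$.

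Suppose the expected regret is at most $\theta\varepsilon M$ for both values of $\chi$, where $\theta$ is a small constant. For large $T$, (B.6) gives $\mathbb E_\chi n_\chi\le C\theta M$ and $\mathbb E_\chi I\le I_0:=C\theta L\varepsilon M$.

Let $\mathcal E$ be the event that $I\le8I_0$ and $a_e<0$ in more than half of the episodes. For small $\theta$, Markov's inequality gives $P_+(\mathcal E)\ge3/4$ and $P_-(\mathcal E)\le1/4$.

Stop the transcript as soon as an input makes the partial sum of $I$ exceed $8I_0$. The stopped transcript determines $\mathcal E$. Only the observations $Z_e$ have conditional laws that depend on $\chi$. With $Z_0=1/2$,

$$Z_e=Z_{\pi(e)}+\eta_e+\chi\varepsilon(a_e-a_{\pi(e)}).$$

The square root of the density of $\eta_e$ has a derivative of $L^2$ norm $2\pi L$. So the Hellinger affinity of the two conditional laws is at least $1-CL^2\varepsilon^2(a_e-a_{\pi(e)})^2$.

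Along every stopped path these deficits sum to at most $CL^2\varepsilon^2I_0\le C\theta$. Backward induction, using $(1-a)(1-b)\ge1-a-b$, shows that the two stopped transcripts have affinity at least $1-C\theta$. Their total variation distance is thus at most $\sqrt{2C\theta}<1/2$. This contradicts the bounds on $\mathcal E$. Hence the expected regret exceeds $\theta\varepsilon M=\Omega(T^{2/3}/\log T)$ for some $\chi$.

**A fixed cost.** Let $d_x\ge3$, and take $K_\pm=\pm qe_1^\top$. Move the $e_1$ entries of rounds 2 and 3 to a third coordinate. In the round after round 4, put $\beta(v_e-g_e)$ in that coordinate. The instance stays regular, and the learner receives the same information.

The sum of $\|x_t\|^2+\|u_t\|^2$ is at least the total cost used above. For $K_\pm$ the two agree up to $O(1)$. So (B.6) and the rest of the proof apply to this fixed cost. ∎
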